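# On the conditioning of regularized quadratic subproblems in Krylov spaces, and how often their warm starts fail

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that when a regularized quadratic function is minimized over expanding Krylov spaces in exact arithmetic, the smallest eigenvalue of the optimally shifted Lanczos matrix decreases and its condition number increases. In a run whose last condition number is $\kappa$, the previous multiplier fails to make the next Lanczos matrix positive definite at most $O(\kappa^{1/3})$ times. The exponent $1/3$ is best possible.

**Keywords** regularized quadratic functions · Krylov subspaces · Ritz values · secular equation · warm starts

**Mathematics Subject Classification** 90C20 · 90C26 · 65F10

## 1 Introduction

Let $H$ be a real symmetric matrix, not necessarily definite, and let $g\ne0$, $\sigma>0$ and $p>2$. We study the subproblems that the Lanczos method generates, in exact arithmetic, when it is applied to

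$$\underset{x\in\Re^n}{\text{minimize}}\ \ Q(x):=\tfrac12x^THx+g^Tx+\tfrac1p\sigma\|x\|^p, \tag{1.1}$$

where the norm is Euclidean. A global minimizer $x_*$ and its multiplier $\mu_*=\sigma\|x_*\|^{p-2}$ satisfy $(H+\mu_*I)x_*=-g$ and $H+\mu_*I\succeq0$ [3, 8]. This matrix is singular in the so-called hard case. Otherwise we denote its spectral condition number by $\kappa_*$.

Let $x_k$ minimize $Q$ over $\mathscr K_k=\operatorname{span}\{g,Hg,\ldots,H^{k-1}g\}$, let $\mu_k=\sigma\|x_k\|^{p-2}$, and let $m$ be the largest dimension that these spaces attain. For $k\le m$, the Lanczos basis reduces $H$ on $\mathscr K_k$ to an irreducible tridiagonal matrix $T_k$. Write $\theta_k=\lambda_{\min}(T_k)$ for the leftmost Ritz value. Then $\mu_k$ is the unique root $\mu>\max(0,-\theta_k)$ of the secular equation

$$\|\bar x_k(\mu)\|=\Delta(\mu):=(\mu/\sigma)^{1/(p-2)},\quad\text{where}\quad (T_k+\mu I)\bar x_k(\mu)=-\|g\|e_1, \tag{1.2}$$

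and $\bar x_k(\mu_k)$ contains the coordinates of $x_k$. We define the *margin* and the condition number of the $k$-th subproblem by

$$\epsilon_k:=\theta_k+\mu_k\qquad\text{and}\qquad\kappa_k:=\frac{\lambda_{\max}(T_k)+\mu_k}{\epsilon_k}.$$

The margin is the distance from the root of (1.2) to the nearest pole.

Cartis, Gould and Lange [2] proved that $\mu_k$ and $\|x_k\|$ increase with $k$, following work by Lukšan, Matonoha and Vlček [13] on trust regions. Their proof uses the fact that $\epsilon_k>0$, so that no subproblem is in the hard case. We ask how close a subproblem can come. Might a well-conditioned problem have to pass through a nearly singular subproblem? The known monotonicity does not decide this, because $\epsilon_k$ is the sum of a decreasing and an increasing sequence.

The same competition determines whether $\mu_k$ is a usable starting point for the next secular equation. The warm start recommended in [2, §3] needs $T_{k+1}+\mu_kI\succ0$. We say that *step $k$ fails* if this is not so, that is, if

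$$\theta_k-\theta_{k+1}\ge\epsilon_k. \tag{1.3}$$

Another starting point must then be found, typically by computing $\theta_{k+1}$ [7, 12]. How often can this happen?

We show that the margins always decrease: the multiplier gains less than the leftmost Ritz value loses. In particular $\kappa_1<\cdots<\kappa_m$, and $\kappa_m\le\kappa_*$ when $H+\mu_*I\succ0$. We then show that only $O(\kappa_m^{1/3})$ steps fail, and that this order is attained for every $p$ and $\sigma$.

The existing convergence theory [1, 4, 9, 10] bounds objective errors, residuals and multiplier errors, and its linear rates take effect on a scale of $\sqrt{\kappa_*}$ steps. A small multiplier error rules out later failures, so such bounds limit the index of the *last* failure. We shall see that this index can be of order $\sqrt{\kappa_*}$, and hence the cube-root count cannot be obtained that way. We are not aware of earlier results on the monotonicity of the margins or on the number of failures.

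Section 2 contains five lemmas, followed by the theorems that rest on them. Consequences, extensions and limitations are collected in Section 3.

## 2 The main results

The first two lemmas are known. One records what we need about the minimizers.

**Lemma 1** [2, Lem.4 and Thm.1]. If $1\le k\le\ell\le m$, then $\epsilon_k>0$, $\mu_k\le\mu_\ell$ and $\|x_k\|\le\|x_\ell\|$.

The other is the link between the Lanczos process and Gauss quadrature, which Golub and von Matt [6] used to bound secular functions. Let $\omega_k$ be the measure on the eigenvalues of $T_k$ for which $\int f\,d\omega_k=\|g\|^2e_1^Tf(T_k)e_1$, and let $w_k$ be its mass at $\theta_k$. Then

$$\|x_k\|^2=\int\frac{d\omega_k(\lambda)}{(\lambda+\mu_k)^2}\ge\frac{w_k}{\epsilon_k^2}. \tag{2.1}$$

**Lemma 2** (see [5]). For $k\le m$, the eigenvalues of $T_k$ are simple and each has positive mass under $\omega_k$. If $k<\ell\le m$, then $\theta_\ell<\theta_k$, $\lambda_{\max}(T_k)<\lambda_{\max}(T_\ell)$, and $\int P\,d\omega_k=\int P\,d\omega_\ell$ for every polynomial $P$ of degree at most $2k-1$.

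We next limit the mass that a later measure can place to the left of a Ritz value. The case $j=0$ is one of the Chebyshev–Markov–Stieltjes inequalities [14, §3.41]. The additional Chebyshev factor is a standard device in Lanczos eigenvalue estimates, as in [11].

**Lemma 3** Let $k\ge1$, $j\ge0$ and $k+j\le\ell\le m$. Suppose that $b\le\theta_{k+j}$, and that $W>0$ is at least $\lambda_{\max}(T_{k+j})-\theta_{k+j}$. Then

$$\omega_\ell\big((-\infty,b]\big)\left(1+\frac{4j^2(\theta_{k+j}-b)}{W}\right)\le w_k.$$

In particular, $\omega_\ell\big((-\infty,\theta_k]\big)\le w_k$.

**Proof.** Let $\theta_k=t_1<\cdots<t_k$ be the eigenvalues of $T_k$, let $C_j$ be the Chebyshev polynomial of the first kind, and put

$$L(\lambda)=\prod_{i=2}^k\frac{t_i-\lambda}{t_i-t_1},\qquad q(\lambda)=C_j\!\left(1+\frac{2(\theta_{k+j}-\lambda)}{W}\right).$$

The degree of $L^2q^2$ is $2(k+j)-2$, and $|q|\le1$ on the spectrum of $T_{k+j}$. Thus Lemma 2 gives

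$$\int L^2q^2\,d\omega_\ell=\int L^2q^2\,d\omega_{k+j}\le\int L^2\,d\omega_{k+j}=\int L^2\,d\omega_k=w_k.$$

If $\lambda\le b$, then $L(\lambda)\ge1$. Since $C_j(1+s)\ge1+j^2s$ for $s\ge0$, we also have $q(\lambda)^2\ge1+4j^2(\theta_{k+j}-b)/W$. Restricting the first integral to such $\lambda$ gives the result. □

The central step compares two subproblems, each at its own multiplier. It shows that the mass to the left of $\theta_k$ must account for the growth of both the norm and the multiplier.

**Lemma 4** Let $1\le k<\ell\le m$ and $f(\lambda)=(\lambda+\mu_\ell)^{-2}$. Then

$$\|x_\ell\|^2-\|x_k\|^2+w_k\big(\epsilon_k^{-2}-f(\theta_k)\big)<\int_{\lambda<\theta_k}\big(f(\lambda)-f(\theta_k)\big)\,d\omega_\ell(\lambda). \tag{2.2}$$

**Proof.** The interval $(-\mu_\ell,\infty)$ contains the spectra of $T_k$ and $T_\ell$. On it, the $r$-th derivative of $f$ has sign $(-1)^r$, and hence so does every divided difference of order $r$. With $t_i$ as above, let $z_0,\ldots,z_{2k-2}$ be the list $t_1,t_2,t_2,\ldots,t_k,t_k$. The Hermite interpolant of $f$ at these nodes is

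$$P(\lambda)=\sum_{r=0}^{2k-2}f[z_0,\ldots,z_r]\prod_{i<r}(\lambda-z_i).$$

When $\lambda<\theta_k$ every term is positive, and so $P(\lambda)\ge f(\theta_k)$. When $\lambda\ge\theta_k$,

$$f(\lambda)-P(\lambda)=f[z_0,\ldots,z_{2k-2},\lambda]\,(\lambda-t_1)\prod_{i=2}^k(\lambda-t_i)^2\le0,$$

and the inequality is strict at $\lambda_{\max}(T_\ell)$. Lemma 2 gives $\int f\,d\omega_k=\int P\,d\omega_k=\int P\,d\omega_\ell$, and therefore

$$\|x_\ell\|^2-\int f\,d\omega_k=\int(f-P)\,d\omega_\ell<\int_{\lambda<\theta_k}\big(f(\lambda)-f(\theta_k)\big)\,d\omega_\ell. \tag{2.3}$$

As $\mu_k\le\mu_\ell$, we have $(\lambda+\mu_k)^{-2}\ge f(\lambda)$ on the spectrum of $T_k$. Keeping only the contribution of $\theta_k$ shows that

$$\|x_k\|^2-\int f\,d\omega_k\ge w_k\big(\epsilon_k^{-2}-f(\theta_k)\big). \tag{2.4}$$

Together, (2.3) and (2.4) imply (2.2). □

The last lemma says that the leftmost Ritz value settles quickly for as long as the margin is not halved.

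**Lemma 5** Let $k,j\ge1$ and $k+j\le\ell\le m$, and suppose that $\epsilon_k\le2\epsilon_\ell$. Then

$$\theta_{k+j}-\theta_\ell\le\left(3+\frac{\kappa_\ell}{j^2}\right)\epsilon_\ell.$$

**Proof.** Put $b=2\epsilon_k-\mu_\ell$, so that $b-\theta_\ell=2\epsilon_k-\epsilon_\ell\le3\epsilon_\ell$. It suffices to prove that $\theta_{k+j}-b\le\kappa_\ell\epsilon_\ell/j^2$. We may assume that $b<\theta_{k+j}$, and hence that $b<\theta_k$.

Let $f$ be as in Lemma 4, and let $a=\omega_\ell((-\infty,b])$. On the spectrum of $T_\ell$ we have $f\le\epsilon_\ell^{-2}\le4\epsilon_k^{-2}$, while $f\le f(b)=\frac14\epsilon_k^{-2}$ to the right of $b$. By the last statement of Lemma 3, the right-hand side of (2.2) is therefore at most

$$w_k\big(\tfrac14\epsilon_k^{-2}-f(\theta_k)\big)+\tfrac{15}{4}\,a\,\epsilon_k^{-2}.$$

Since $\|x_\ell\|\ge\|x_k\|$, (2.2) yields $\frac34w_k<\frac{15}4a$, that is, $w_k<5a$. Now apply Lemma 3 with $W=\kappa_\ell\epsilon_\ell=\lambda_{\max}(T_\ell)+\mu_\ell$, which exceeds $\lambda_{\max}(T_\ell)-\theta_\ell$. This gives $1+4j^2(\theta_{k+j}-b)/W<5$, as required. □

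We can now answer our first question.

**Theorem 1** Let $H$ be real symmetric, $g\ne0$, $\sigma>0$ and $p>2$. If $1\le k<\ell\le m$, then

$$\epsilon_\ell<\epsilon_k,\qquad \epsilon_\ell\|x_\ell\|<\epsilon_k\|x_k\|\qquad\text{and}\qquad\kappa_k<\kappa_\ell. \tag{2.5}$$

Moreover, for $1\le k\le m$,

$$\mu_*-\mu_k\le\theta_k-\lambda_{\min}(H), \tag{2.6}$$

and $\kappa_k\le\kappa_*$ if $H+\mu_*I\succ0$.

**Proof.** By Lemma 3, the right-hand side of (2.2) is at most $w_k(\epsilon_\ell^{-2}-f(\theta_k))$. With Lemma 1, this gives

$$0\le\|x_\ell\|^2-\|x_k\|^2<w_k\big(\epsilon_\ell^{-2}-\epsilon_k^{-2}\big).$$

Hence $\epsilon_\ell<\epsilon_k$. Substituting $w_k\le\epsilon_k^2\|x_k\|^2$ from (2.1) gives the second inequality in (2.5). The third holds because the numerator of $\kappa_k$ increases with $k$ and its denominator decreases.

If $H+\mu_*I\succ0$, then $x_*=-(H+\mu_*I)^{-1}g$ lies in the invariant subspace $\mathscr K_m$, and so $\mu_m=\mu_*$. The eigenvalues of $T_m$ are eigenvalues of $H$. Thus $\kappa_k\le\kappa_m\le\kappa_*$ and $\epsilon_k\ge\epsilon_m\ge\lambda_{\min}(H)+\mu_*$, the latter being (2.6). If $H+\mu_*I$ is singular, (2.6) merely says that $\epsilon_k\ge0$. □

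For the first two subproblems, there are no further restrictions on the Ritz values and multipliers. Indeed, prescribe any numbers $\theta_2<\theta_1$ and $0<\mu_1<\mu_2$ for which

$$0<(\theta_2+\mu_2)\Delta(\mu_2)<(\theta_1+\mu_1)\Delta(\mu_1)=:\gamma.$$

For $0<s<1$, take $H=\operatorname{diag}(\theta_2,\ \theta_2+(\theta_1-\theta_2)/s)$ and $g=\gamma(\sqrt{1-s},\sqrt s)^T$. These data produce the prescribed $\theta_1$, $\theta_2$ and $\mu_1$. The norm $\|\bar x_2(\mu_2)\|$ tends to $\gamma/(\theta_2+\mu_2)>\Delta(\mu_2)$ as $s\to0$, and to $\gamma/(\theta_1+\mu_2)<\Delta(\mu_2)$ as $s\to1$. Some $s$ therefore produces $\mu_2$ as well.

We turn to the second question. It costs nothing to count near-failures too. By (1.3), the failures themselves correspond to $\tau=1$ below.

**Theorem 2** Under the assumptions of Theorem 1, let $1\le\ell\le m$ and $0<\tau\le1$.

(i) The number of indices $i<\ell$ for which $\theta_i-\theta_{i+1}\ge\tau\epsilon_i$ is at most

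$$10\left(\frac{\kappa_\ell}{\tau}\right)^{1/3}+\frac5\tau\log_2(2\kappa_\ell).$$

(ii) If step $k<\ell$ fails, then $k<\sqrt{3\kappa_\ell}$.

**Proof.** (i) We split $\{1,\ldots,\ell\}$ into blocks $\{k_s,\ldots,\ell_s\}$, working backwards from $\ell_0=\ell$. Given $\ell_s$, let $k_s$ be the smallest index with $\epsilon_{k_s}\le2\epsilon_{\ell_s}$. If $k_s>1$, continue with $\ell_{s+1}=k_s-1$. Then $\epsilon_{\ell_{s+1}}>2\epsilon_{\ell_s}$, and as the numerator of $\kappa_k$ increases with $k$,

$$1\le\kappa_{\ell_s}\le2^{-s}\kappa_\ell.$$

In particular, there are at most $\log_2(2\kappa_\ell)$ blocks.

Fix a block and let $j=\lceil(\kappa_{\ell_s}/\tau)^{1/3}\rceil$. Set aside its first $j$ indices and its last one. Any index that remains satisfies $k_s+j\le i<\ell_s$. If it is counted, then $\theta_i-\theta_{i+1}\ge\tau\epsilon_{\ell_s}$ by Theorem 1. The decrements at the remaining indices are positive and sum to $\theta_{k_s+j}-\theta_{\ell_s}$, which Lemma 5 bounds. The block thus contributes at most

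$$j+1+\frac1\tau\left(3+\frac{\kappa_{\ell_s}}{j^2}\right)\le2\left(\frac{\kappa_{\ell_s}}\tau\right)^{1/3}+\frac5\tau$$

indices. Summing over $s$ proves (i), since $2/(1-2^{-1/3})<10$.

(ii) Suppose that step $k$ fails and $k^2\ge3\kappa_\ell$. Put $N=k+1$, $W=\kappa_{k+1}\epsilon_{k+1}$ and $\eta=3W/(N^2-1)$. Since $\kappa_{k+1}\le\kappa_\ell$, we have $\eta<\epsilon_{k+1}$. The Fejér kernel defines a polynomial $R$ of degree $k$, with $R(0)=1$, through

$$R(W\sin^2\varphi)=\frac{\sin^2N\varphi}{N^2\sin^2\varphi},\qquad0<\varphi\le\frac\pi2.$$

We claim that, whenever $\sin N\varphi\ne0$,

$$\frac{N^2}{\sin^2N\varphi}-\frac1{\sin^2\varphi}\ge\frac{N^2-1}3. \tag{2.7}$$

The function $h(t)=1/\sin^2t-1/t^2=\frac13+\frac{t^2}{15}+\cdots$ increases on $(0,\pi)$, as the coefficients of this series are positive. If $N\varphi<\pi$, the left-hand side of (2.7) equals $N^2h(N\varphi)-h(\varphi)\ge(N^2-1)h(\varphi)$. If $N\varphi\ge\pi$, then $\sin\varphi\ge2/N$ and the left-hand side is at least $3N^2/4$. This proves (2.7).

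It follows that $0\le R(y)\le\eta/(y+\eta)$ on $[0,W]$. The polynomial $q(y)=(1-R(y))/y$, of degree $k-1$, therefore satisfies $q(y)\ge1/(y+\eta)$ on $[0,W]$ and $q(y)\le1/y$ on $(0,W]$.

Let $y=\lambda-\theta_{k+1}$. On the spectrum of $T_{k+1}$ we have $\lambda+\mu_{k+1}>y+\eta$. On that of $T_k$ we have $0<\lambda+\mu_k\le y$, because step $k$ fails. Hence

$$\|x_{k+1}\|^2<\int q(y)^2\,d\omega_{k+1}=\int q(y)^2\,d\omega_k\le\|x_k\|^2,$$

contrary to Lemma 1. □

Shifted second-difference matrices show that neither exponent can be lowered.

**Theorem 3** Let $\sigma>0$, $p>2$ and $m\ge2$. There are two problems (1.1), each with $n=m$, $\mathscr K_m=\Re^n$ and $H+\mu_*I\succ0$, such that

(i) in the first, $\kappa_*\le2(m+1)^3$ and all the steps $1,\ldots,m-1$ fail;

(ii) in the second, $\kappa_*\le8(m+1)^2$ and step $m-1$ fails.

**Proof.** Let $D_k=\operatorname{tridiag}(-1,2,-1)\in\Re^{k\times k}$. Its smallest eigenvalue is $d_k=2-2\cos(\pi/(k+1))\le\pi^2/(k+1)^2$. Writing a difference of cosines as a product of sines, and using $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we obtain

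$$d_k-d_j\ge4\big((k+1)^{-2}-(j+1)^{-2}\big)\qquad\text{for }1\le k<j. \tag{2.8}$$

Choose $c>1$ so large that $\Delta(c+1)\le\sqrt2\,\Delta_0$, where $\Delta_0:=\Delta(c-1)$. We take $g=\gamma e_1$ with $0<\gamma\le\Delta_0$, and

$$H=D_m-cI\ \text{ in (i)},\qquad H=D_m-e_me_m^T-cI\ \text{ in (ii)}.$$

Up to immaterial signs of the Lanczos vectors, $T_m=H$ and $T_k=D_k-cI$ for $k<m$. The spectrum of $H+cI$ lies in $(0,4)$, and $0<\theta_{k+1}+c\le d_2=1$ for $1\le k<m$.

Let $k<m$. The function $t\mapsto t\|\bar x_k(t-\theta_k)\|$ is nondecreasing for $t>0$, because $t/(\lambda-\theta_k+t)$ is so for each $\lambda\ge\theta_k$. Compare its values at $t=\theta_k-\theta_{k+1}<d_k$ and at $t=d_k$. As $D_k^{-1}e_1=(k,k-1,\ldots,1)^T/(k+1)$ has squared norm at most $(k+1)/3$, we find that

$$(\theta_k-\theta_{k+1})\|\bar x_k(-\theta_{k+1})\|\le\gamma d_k\|D_k^{-1}e_1\|\le6\gamma(k+1)^{-3/2}.$$

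The left-hand side of the secular equation (1.2) decreases with $\mu$, and its right-hand side increases. Since $\Delta(-\theta_{k+1})\ge\Delta_0$, it follows that $\mu_k\le-\theta_{k+1}$, and step $k$ fails, provided that

$$6\gamma(k+1)^{-3/2}\le(\theta_k-\theta_{k+1})\Delta_0. \tag{2.9}$$

Similarly, $\|\bar x_m(c+1)\|\le\gamma\le\Delta(c+1)$ shows that $\mu_m\le c+1$, and so $\|x_m\|\le\sqrt2\,\Delta_0$. By (2.1),

$$\kappa_*=\kappa_m\le1+\frac4{\epsilon_m}\le1+\frac{4\sqrt2\,\Delta_0}{\sqrt{w_m}}. \tag{2.10}$$

(i) Set $\gamma=\frac43(m+1)^{-3/2}\Delta_0$. By (2.8),

$$\theta_k-\theta_{k+1}\ge\frac{4(2k+3)}{(k+1)^2(k+2)^2}\ge8\big((k+1)(k+2)\big)^{-3/2},$$

so (2.9) holds for every $k<m$. The leftmost eigenvector of $H$ has entries $\sin(i\pi/(m+1))$ and squared norm $(m+1)/2$. Hence

$$\sqrt{w_m}\ge2\sqrt2\,\gamma(m+1)^{-3/2}=\tfrac83\sqrt2\,\Delta_0(m+1)^{-3},$$

and (2.10) gives $\kappa_*\le1+\frac32(m+1)^3\le2(m+1)^3$.

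(ii) Set $\gamma=\Delta_0/(2\sqrt m)$. The vector with entries $\sin(i\pi/(2m+1))$ is an eigenvector of $H$, with eigenvalue $d_{2m}-c$ and squared norm $(2m+1)/4$. Being positive, it is the leftmost one. By (2.8), $\theta_{m-1}-\theta_m=d_{m-1}-d_{2m}\ge3/m^2$, so (2.9) holds for $k=m-1$. Finally,

$$\sqrt{w_m}\ge4\gamma(2m+1)^{-3/2}\ge2\sqrt2\,\Delta_0(2m+1)^{-2},$$

and (2.10) gives $\kappa_*\le1+2(2m+1)^2\le8(m+1)^2$. □

Theorems 1 and 2 also show that, with few exceptions, the warm start already lies in a region of quadratic convergence. Let $\psi(\nu)=1/\|\bar x_{k+1}(\nu)\|$. We consider the variant of Newton's method that linearizes only this term of the secular equation (cf. [3]). It sets $\nu_0=\mu_k$ and defines $\nu_{i+1}>0$ by

$$\psi(\nu_i)+\psi'(\nu_i)(\nu_{i+1}-\nu_i)=1/\Delta(\nu_{i+1}). \tag{2.11}$$

**Corollary 1** Under the assumptions of Theorem 1, let $\ell\le m$. For all but at most $16\kappa_\ell^{1/3}+20\log_2(2\kappa_\ell)$ of the indices $k<\ell$, step $k$ does not fail, the iteration (2.11) is well defined, and

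$$0\le\mu_{k+1}-\nu_i\le2^{-2^i}\epsilon_{k+1}\qquad\text{for all }i\ge0.$$

**Proof.** By Theorem 2 with $\tau=\frac14$, we may assume that $\theta_k-\theta_{k+1}<\epsilon_k/4$. Then $d:=\mu_k+\theta_{k+1}>3\epsilon_k/4$. Writing $\delta_i=\mu_{k+1}-\nu_i$, Theorem 1 gives $\delta_0<\theta_k-\theta_{k+1}<d/3$.

With $S_r=\int(\lambda+\nu)^{-r}d\omega_{k+1}$, we have $\psi'=S_3S_2^{-3/2}>0$ and $\psi''/\psi'=3(S_3/S_2-S_4/S_3)$. For $\nu\ge\mu_k$, the inequalities $S_3^2\le S_2S_4$ and $S_4\le S_3/d$ give $-3\psi'/d\le\psi''\le0$.

Suppose that $\mu_k\le\nu_i\le\mu_{k+1}$, and let $\Psi$ be the tangent to $\psi$ at $\nu_i$. The strictly increasing function $\Psi-1/\Delta$ is nonpositive at $\nu_i$ and, by concavity of $\psi$, nonnegative at $\mu_{k+1}$. Thus $\nu_i\le\nu_{i+1}\le\mu_{k+1}$, and

$$\psi'(\nu_i)\,\delta_{i+1}=\Psi(\mu_{k+1})-\frac1{\Delta(\nu_{i+1})}\le\Psi(\mu_{k+1})-\psi(\mu_{k+1})\le\frac{3}{2d}\,\psi'(\nu_i)\,\delta_i^2.$$

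By induction, $3\delta_i/(2d)\le2^{-2^i}$. The result follows since $d\le\epsilon_{k+1}$. □

## 3 Comments and conclusions

The spectra of the matrices $T_k+\mu_kI$ span nested, expanding intervals. When $H+\mu_*I\succ0$, no Krylov subproblem is therefore worse conditioned than (1.1) itself. Any estimate that increases with $\kappa_k$ remains valid when $\kappa_k$ is replaced by $\kappa_*$.

Theorem 1 also supplies upper estimates to accompany the lower ones in [2]. If $\underline\lambda\le\lambda_{\min}(H)$ is known, then $\epsilon_k-\underline\lambda$ is a decreasing sequence of upper bounds on $\mu_*$, even in the hard case. Unlike Gauss–Radau bounds [5, 6], these require no further secular equation to be solved. Furthermore, once $\theta_k<0$, the largest multiplier error over all weights is exactly the error in the Ritz value:

$$\sup_{\sigma>0}\,(\mu_*-\mu_k)=\theta_k-\lambda_{\min}(H).$$

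One inequality is (2.6). For the other, note that $\mu_*-\mu_k\ge\theta_k-\lambda_{\min}(H)-\epsilon_k$, and that $\epsilon_k\le\|g\|/\|x_k\|\le\|g\|/\Delta(-\theta_k)$ tends to zero with $\sigma$.

The Krylov structure cannot be dropped. Take $\sigma=1$, $g=e_1$ and

$$H=\begin{pmatrix}0&0&1\\0&-1&1\\1&1&0\end{pmatrix}.$$

Here $\mathscr K_3=\Re^3$, so the full problem has a positive margin. On $\operatorname{span}\{e_1,e_2\}$, which contains $g$, the minimizer is $-e_1$ and its multiplier is $1$, so the margin is zero.

Failures occur only when $H$ has a negative eigenvalue, and Theorem 3 describes the worst case rather than typical behaviour. We have determined the exponents in Theorem 2 for the number and timing of failures, but not the best constants. With those given, part (i) improves on part (ii) as a count once $\kappa_\ell$ exceeds about $10^5$. We have not considered rounding errors.

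Finally, the proofs of (2.5) and Theorem 2 use the regularization term only through Lemma 1. That lemma also holds for the trust-region subproblem. The margins are positive by [7], and the multipliers are nondecreasing by [13], with the proof as repaired in [2]. As for the norms, either $x_\ell$ lies on the boundary, or $\mu_k=\mu_\ell=0$ and [2, Lem.1] applies. Hence (2.5) and Theorem 2 are true for the Lanczos trust-region method of [7], and so is Theorem 3, on taking $\Delta(\mu)$ to be the constant radius. The results likewise cover a regularization norm $\sqrt{x^TMx}$ with $M\succ0$, provided that the Lanczos process is preconditioned by $M$: one applies them to $M^{-1/2}HM^{-1/2}$ and $M^{-1/2}g$.
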